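# Limits of Aggregation in Covariance Scattering Transforms with Generic Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance scattering transforms (CSTs) represent a signal without training, by alternating $J$ covariance wavelets with a nonlinearity. Layer $\ell$ contains $J^\ell$ vectors, which are compressed one by one through an aggregation such as the mean. The mean loses information, and one may hope to restore it with more layers or a better aggregation. We prove a limit to both remedies. Suppose that the nonlinearity is the absolute value, the covariance eigenvectors are Haar distributed, and the wavelets form a Parseval frame in which each filter is supported on at most $m$ of the $N$ eigenvalues. With high probability, every aggregated layer $\ell\ge1$ is then determined by the $J$ norms of the first-layer wavelet outputs, up to an error of $O(\sqrt{(m+J)/N})$ times the signal norm. The bound holds simultaneously for all signals, all depths and all 1-Lipschitz permutation-invariant aggregations, and ideal band-pass filters attain its order. When $m,J\ll N$, the nonlinearity even prevents depth from separating close eigenvalues that a linear cascade separates. An assumption on the eigenvectors is necessary: for ideal filters, we construct eigenvectors for which the aggregated CST retains the magnitudes of all principal components as the depth grows.

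## Introduction

The spectrum of a covariance matrix offers a way to describe data when labels are scarce. Principal Component Analysis (PCA) keeps the leading eigenvectors, and coVariance Neural Networks learn filters on the eigenvalues (Sihag et al. 2022). Cavallo et al. (2025) introduced Covariance Scattering Transforms (CSTs), which pass a signal through a tree of fixed covariance wavelets and nonlinearities. They bounded the sensitivity of CSTs to errors in the covariance and in the signal, and argued that the nonlinear cascade makes up for the limited resolution of a single stable wavelet.

The tree is large, so each of its nodes is reduced by an aggregation $U$. Cavallo et al. observe that averaging discards useful information, and they leave the design of better aggregations as future work. Counting coefficients suggests that this should be possible, since layer $\ell$ outputs at least $J^\ell$ numbers, which exceeds the signal dimension $N$ after $\log N/\log J$ layers.

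We show that this count can be misleading at every depth. For generic eigenvectors and narrow tight wavelets, the nonlinearity erases the difference between two signals much faster than the aggregation records it. Our contributions are the following.

- For Haar eigenvectors, the absolute value and Parseval wavelets of bandwidth $m$, we prove that aggregated layers depend on the signal only through its $J$ band energies, up to a relative error $O(\sqrt{(m+J)/N})$. This covers every 1-Lipschitz permutation-invariant aggregation, and the error does not grow with depth.
- In the same setting, we derive limits on the separation of close eigenvalues and on regression with Lipschitz readouts.
- For ideal band-pass filters, we prove a matching lower bound on the error. We also construct non-generic eigenvectors for which depth does recover the magnitudes of all principal components.

## Background

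Let $\mathbf C=V\operatorname{diag}(w_1,\dots,w_N)V^\top$ be a covariance matrix with $w_1\ge\dots\ge w_N$ and eigenvectors $v_1,\dots,v_N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|u|$ for the entrywise absolute value, and $u^\downarrow$ for the vector $u$ sorted in decreasing order. The letters $K,c$ denote positive absolute constants that may change from line to line.

**Covariance wavelets.** A filterbank consists of matrices $H_j=VD_jV^\top$ for $j\in[J]=\{1,\dots,J\}$. The diagonal matrix $D_j$ lists the responses of filter $j$ at the eigenvalues. Any normalization, reversal or warping of the spectrum is absorbed in $D_j$. The *band energies* of a signal $x$ are
$$\mathcal E(x)=(\|H_1x\|,\dots,\|H_Jx\|).$$
A filterbank is *ideal* if $N=mJ$ and the $H_j$ are orthogonal projectors onto disjoint groups of $m$ eigenvectors.

**Scattering and aggregation.** We use the unpruned CST with the absolute value, the nonlinearity in the experiments of Cavallo et al. Its nodes are indexed by words $p$ over $[J]$, with $x_\emptyset=x$ and $x_{pj}=|H_jx_p|$. Layer $\ell$, before and after aggregation, is
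$$\Phi_\ell(x)=(x_p)_{p\in[J]^\ell},\qquad \Phi^U_\ell(x)=(U_p(x_p))_{p\in[J]^\ell}.$$
We consider $\ell\ge1$, since layer $0$ is the raw signal.

**Problem statement.** We ask how well $\Phi_\ell^U$ can separate two signals when both the depth and the aggregation are chosen as favorably as possible. A normalization is needed, as scaling $U$ scales all distances and all estimation errors alike. We therefore take $U$ to be 1-Lipschitz.

## Method

We specify the aggregations and covariances under study, and then isolate three properties of a spectral band that control the whole tree.

### Admissible Aggregations

Fix $k\ge0$ and matrices $A_1,A_2\in\mathbb R^{k\times N}$ of norm at most one that do not depend on $V$. Define the pseudometric
$$d(u,u')=\max\big\{\|u^\downarrow-u'^\downarrow\|,\ \|A_1(u-u')\|,\ \|A_2V^\top(u-u')\|\big\}.$$
Sorting is non-expansive, so $d(u,u')\le\|u-u'\|$.

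**Definition 1.** An aggregation $U=(U_p)$ is *admissible* if $\|U_p(u)-U_p(u')\|\le d(u,u')$ for all $p,u,u'$.

Every 1-Lipschitz permutation-invariant map is admissible with $k=0$, whatever its output dimension. Examples are the mean multiplied by $\sqrt N$, the norm, the maximum and the full sorted vector. The maps $U_p$ may vary with the node, depend on the covariance, or be learned. With $k>0$, the definition also includes normalized sums over $k$ fixed disjoint regions and projection on $k$ principal components.

### Generic Covariances and Narrow Wavelets

**Assumption 1.** The filters satisfy $\sum_jD_j^2=I$ and $\operatorname{rank}D_j\le m\le N$ for all $j$.

**Assumption 2.** The matrices $D_j$ are fixed, and $V$ is Haar distributed on the orthogonal group.

Our results are expressed through
$$n=m+J+k,\qquad \varepsilon=\sqrt{n/N}.$$
Assumption 1 forces $mJ\ge N$, so $\varepsilon^2\ge2/\sqrt N$. It also gives $\|\Phi_\ell(x)\|=\|\mathcal E(x)\|=\|x\|$.

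The tight Hann wavelets used by Cavallo et al. satisfy Assumption 1 after division by their frame constant. With overlap $R$ and equally spaced warped eigenvalues, we can take $m\le RN/(J+1-R)+1$. The spectrum-adapted warping of Shuman et al. (2015) is designed to approach this situation. For fixed $R$ and $k=0$, the parameter $\varepsilon$ is then of order $\sqrt{1/J+J/N}$.

Assumption 2 describes a typical covariance with a prescribed spectrum. It passes to the sample covariance of observations $Vz_1,\dots,Vz_T$ when the $z_t$ are independent of $V$, after conditioning on the sample eigenvalues. Assumption 1 must then hold for the sample spectrum.

### Properties of the Bands

Let $\mathcal B_j$ be the span of $m$ columns of $V$, including all those on which filter $j$ is nonzero. The following properties concern every $j$ and all unit vectors $y,y'\in\mathcal B_j$. We write $\theta=\|y-y'\|$.

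**Property 1 (Common profile).** $d(|y|,|y'|)\le K_0\varepsilon$.

**Property 2 (Small leakage).** $\|\mathcal E(|y|)-\mathcal E(|y'|)\|\le K_0\varepsilon\,\theta^{3/4}$.

**Property 3 (Folding).** If $\theta\ge K_0\varepsilon$, then $\big\||y|-|y'|\big\|^2\le\theta^2-c_0\theta^3$.

Property 1 says that an aggregation sees little more than the norm of a node. Property 2 limits how much the direction of a node influences the norms of its children. Property 3 says that the absolute value brings directions together.

**Proposition 1.** *There are absolute constants $K_0\ge1$ and $c_0,\varepsilon_0\in(0,1]$ such that, under Assumptions 1 and 2 with $\varepsilon\le\varepsilon_0$, Properties 1–3 hold with probability at least $1-e^{-n}$.*

Every node depends on the same matrix $V$, so successive layers are not independent. This causes no difficulty because the properties hold for all vectors in a band. The remaining argument is deterministic. For $y\in\mathcal B_j$, define its descendants by $y_\emptyset=y$ and $y_{qi}=H_i|y_q|$.

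**Proposition 2.** *Suppose that Assumption 1 and Properties 1–3 hold, with $\varepsilon\le1$. For every $j$, all unit $y,y'\in\mathcal B_j$ and every $s\ge0$,*
$$\Big(\sum_{q\in[J]^s}d(|y_q|,|y'_q|)^2\Big)^{1/2}\le K\varepsilon,\tag{1}$$
$$\Big(\sum_{q\in[J]^s}\big\||y_q|-|y'_q|\big\|^2\Big)^{1/2}\le K\Big(\varepsilon+\frac1{s+1}\Big).\tag{2}$$

Folding reduces the average angle to order $1/s$ after $s\le1/\varepsilon$ layers. Layer $s$ therefore transfers only $O(\varepsilon^2s^{-3/2})$ of squared distance to the node norms, and these amounts are summable. After $1/\varepsilon$ layers, the angle that remains is itself of order $\varepsilon$.

## Theoretical Analysis

We state the main bound, derive its consequences, and examine its sharpness. All proofs are in the Appendix.

### Collapse to Band Energies

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-e^{-n}$. For all $\ell\ge1$, all admissible $U$ and all $x,x'\in\mathbb R^N$,*
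$$\|\Phi^U_\ell(x)-\Phi^U_\ell(x')\|\le\|\mathcal E(x)-\mathcal E(x')\|+K\varepsilon\|x\|,\tag{3}$$
$$\|\Phi_\ell(x)-\Phi_\ell(x')\|\le\|\mathcal E(x)-\mathcal E(x')\|+K(\varepsilon+1/\ell)\|x\|.\tag{4}$$
*If the maps $U_p$ are also positively homogeneous, there is a matrix $M_\ell$, depending on $V$ and $U$, with $J$ columns and $\|M_\ell\|\le1$, such that for all $x$,*
$$\|\Phi_\ell^U(x)-M_\ell\,\mathcal E(x)\|\le K\varepsilon\|x\|.\tag{5}$$

The norm aggregation at layer one outputs exactly $\mathcal E(x)$. By (3), it is thus optimal among all depths and all admissible aggregations, up to the term $K\varepsilon\|x\|$. By (5), a linear readout of $J^\ell$ averaged coefficients is approximately a linear readout of $J$ numbers. Finally, (4) shows that deep layers lose the content within each band even without aggregation.

For comparison, the signal stability bound of Cavallo et al. (2025, Theorem 5) is proportional to $\|x-x'\|$, as is the classical non-expansiveness bound (Mallat 2012; Perlmutter et al. 2019). For two orthonormal signals in one band of an ideal filterbank, $\|x-x'\|=\sqrt2$, while (3) gives $K\varepsilon$.

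### Discriminability and Regression

**Corollary 1.** *Let $v,v'$ be columns of $V$, and let $\zeta=\|\mathcal E(v)-\mathcal E(v')\|$ be the distance between the magnitudes of their filter responses. On the event of Theorem 1, every aggregated layer with admissible $U$ separates $v$ and $v'$ by at most $\zeta+K\varepsilon$. If the absolute values are removed from the cascade and $U$ is the norm, the distance at layer $\ell$ is*
$$\sqrt{2-2(1-\zeta^2/2)^\ell}.$$

Whenever $\zeta>0$, the linear cascade eventually maps the two eigenvectors to nearly orthogonal features. For small $\zeta$ and $\varepsilon$, the nonlinear cascade never does. In this regime, the nonlinearity removes the resolution that depth would otherwise provide.

The loss also affects random signals. Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Corollary 2.** *Fix $V$ in the event of Theorem 1 and let $x\sim\mathcal N(0,\mathbf C)$. For every $\ell\ge1$ and admissible $U$, we have $\operatorname{Var}\Phi_\ell^U(x)\le Knw_1$. Consequently, every $\Lambda$-Lipschitz readout $f$ satisfies*
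$$\Big(\mathbb E\big\||V^\top x|-f(\Phi_\ell^U(x))\big\|^2\Big)^{1/2}\ge\sqrt{(1-2/\pi)\operatorname{tr}\mathbf C}-K\Lambda\sqrt{nw_1}.$$

The first term on the right is the error of the best constant predictor. If $\operatorname{tr}\mathbf C$ is of order $Nw_1$, improving on it by a fixed fraction requires $\Lambda$ of order at least $1/\varepsilon$. For scalar aggregations, applying the Poincaré inequality to each coefficient gives only $J^\ell w_1$ for the variance.

### Stability to Filter Perturbations

The collapse persists for wavelets that are close to narrow ones, or that are computed from a perturbed covariance.

**Corollary 3.** *On the event of Theorem 1, let $\tilde H_1,\dots,\tilde H_J$ be any matrices such that, for some $\Delta\in(0,1]$ and all $u$,*
$$\sum_j\|\tilde H_ju\|^2\le\|u\|^2,\qquad\sum_j\|(\tilde H_j-H_j)u\|^2\le\Delta^2\|u\|^2.$$
*Their scattering transform satisfies, for all $\ell\ge1$, admissible $U$ and $\|x\|,\|x'\|\le1$,*
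$$\|\tilde\Phi^U_\ell(x)-\tilde\Phi^U_\ell(x')\|\le\|\mathcal E(x)-\mathcal E(x')\|+K(\varepsilon+\sqrt\Delta).$$

### Sharpness

Each of the three terms in $n=m+J+k$ is needed.

**Theorem 2.** *Let the filterbank be ideal and $V$ Haar distributed, with $m\ge2$, $0\le k\le N$, and $N$ larger than an absolute constant. There are a choice of $A_1$, an admissible $U$, a layer $\ell\in\{1,2\}$, and unit signals $x,x'$ depending on $V$, such that $\mathcal E(x)=\mathcal E(x')$ and*
$$\mathbb E\|\Phi^U_\ell(x)-\Phi^U_\ell(x')\|\ge c\varepsilon.$$

For ideal filters with $m\ge2$ and $k=0$, the largest separation of unit signals with equal band energies therefore has expected order $\sqrt{1/J+J/N}$. Two layers already attain this order, and further layers gain at most a constant factor.

The same filters can behave in the opposite way when the eigenvectors are structured.

**Theorem 3.** *For every ideal filterbank with $J\ge3$, there is an orthogonal $V$ such that, with $U$ the norm and for all $x,x'$,*
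$$\lim_{\ell\to\infty}\|\Phi^U_\ell(x)-\Phi^U_\ell(x')\|=\big\||V^\top x|-|V^\top x'|\big\|.$$

Here the nonlinear cascade separates eigenvectors with identical filter responses, which no linear cascade with norm aggregation can do. The benefit of depth thus cannot be inferred from the filters and the eigenvalues alone.

## Related Works

**Scattering transforms.** Non-expansiveness and the study of node norms along paths go back to Mallat (2012). Bruna and Mallat (2013) showed that averaged second-order coefficients distinguish textures with equal power spectra. Graph versions establish stability (Gama, Bruna, and Ribeiro 2019; Perlmutter et al. 2019) and use moments as aggregations (Gao, Wolf, and Hirn 2019). Pfrommer, Gama, and Ribeiro (2020) give conditions under which a strictly monotone nonlinearity improves the discriminability of one graph filtering layer. Häberle and Bölcskei (2026) study the linear separation capacity of scattering networks. The last two works ask whether signals can be distinguished at all. We bound the distance between their representations, and we do not rule out injectivity.

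**Random networks and random subspaces.** The contraction of angles by rectifiers is well known for independent Gaussian weights (Cho and Saul 2009). It has been studied uniformly over inputs (Giryes, Sapiro, and Bronstein 2016; Daskalakis, Rohatgi, and Zampetakis 2020), and the $1/\ell$ decay appears at infinite width in Hayou, Doucet, and Rousseau (2019). Property 1 is a Dvoretzky-type statement, close to results on projection pursuit (Diaconis and Freedman 1984; Bickel, Kur, and Nadler 2018). Property 3 is in the spirit of random hyperplane tessellations (Plan and Vershynin 2014), and Lemma 2 below uses a symmetry argument of Schechtman (2006). What we add is the leakage estimate for a filterbank reused at every layer, and the balance between leakage and folding that gives a sharp bound independent of depth.

## Conclusions

For Haar eigenvectors and narrow Parseval wavelets, aggregated CSTs with the absolute value reduce to the band energies up to a relative error of order $\varepsilon$, and this order is sharp for ideal filters. A substantial improvement must exploit structure in the eigenvectors, use broad filters or another nonlinearity, or go beyond admissible aggregations, for instance by combining several nodes before pooling.

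The result is informative when $m$, $J$ and $k$ are small compared with $N$. We have not optimized the constants and make no numerical claim for the experiments of Cavallo et al., where $J\le7$ and $N\le68$. Their diffusion and monic wavelets do not satisfy Assumption 1 in general. We leave open whether, for a fixed filterbank and random signals, the error vanishes uniformly in depth as $N\to\infty$.

## Appendix: Concentration on a Band

We use three standard facts.

**(F1)** If $z$ is uniform on $S^{M-1}$ and $f$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{t(f(z)-\mathbb Ef(z))}\le e^{K\Lambda^2t^2/M}$ for all real $t$ (Vershynin 2018, Theorem 5.1.4).

**(F2)** For $\eta\le1$, the sphere $S^{M-1}$ has an $\eta$-net of at most $(3/\eta)^M$ points (Vershynin 2018, Corollary 4.2.13). Suppose that a random vector $Z\in\mathbb R^M$ satisfies $\mathbb Ee^{t\langle u,Z\rangle}\le e^{\sigma^2t^2}$ for all unit $u$ and real $t$. A union bound on a $1/2$-net then gives $\|Z\|\le K\sigma\sqrt{M+t}$ with probability at least $1-e^{-t}$, for every $t\ge0$.

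**(F3)** If $G\in\mathbb R^{N\times m}$ has independent $\mathcal N(0,1/N)$ entries, its singular values are within $\sqrt{m/N}+t$ of $1$ with probability at least $1-2e^{-Nt^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Let $Q\in\mathbb R^{N\times m}$ collect the columns of $V$ that span a fixed band. Call a continuous random map $a\mapsto Z_a$ on $S^{m-1}$ *regular* if, for an absolute constant $K$, all $a,b$ and all $t\ge0$,
$$\mathbb P\Big(\|Z_a-Z_b\|>K\|a-b\|\sqrt{(n+t)/N}\Big)\le3e^{-t}.$$

**Lemma 1.** *With probability at least $1-e^{-3n}$, a regular map satisfies $\|Z_a-Z_b\|\le K\varepsilon\|a-b\|^{3/4}$ for all $a,b\in S^{m-1}$.*

*Proof.* For $i\ge0$, let $\mathcal N_i$ be a $2^{-i}$-net as in (F2). There are at most $e^{5(i+1)n}$ pairs of points in $\mathcal N_i\cup\mathcal N_{i+1}$. Apply regularity with $t=10(i+1)n$ to the pairs at distance at most $4\cdot2^{-i}$. Outside an event of probability $3\sum_ie^{-5(i+1)n}\le e^{-3n}$, each such increment is at most $K\varepsilon2^{-i}\sqrt{i+1}$.

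Given $a\ne b$, choose $i$ with $2^{-i}<\|a-b\|\le2^{1-i}$. Let $a_l,b_l$ be nearest points in $\mathcal N_l$. Telescope along $(a_l)_{l\ge i}$ and $(b_l)_{l\ge i}$, and join the two chains by the pair $(a_i,b_i)$. By continuity,
$$\|Z_a-Z_b\|\le K\varepsilon\sum_{l\ge i}2^{-l}\sqrt{l+1}\le K\varepsilon2^{-3i/4}.\qquad\square$$

**Lemma 2.** *Let $O$ be Haar distributed on $O(M)$ with $M\ge3$, let $F:\mathbb R^M\to\mathbb R^r$ be 1-Lipschitz, and let $\|u\|=\|u'\|$. With probability at least $1-e^{-t}$,*
$$\|F(Ou)-F(Ou')\|\le K\|u-u'\|\sqrt{(r+t)/M}.$$

*Proof.* The vectors $u_\pm=(u\pm u')/2$ are orthogonal. Given $Ou_+$, the vector $Ou_-$ is uniform on the sphere of radius $\|u_-\|$ in $(Ou_+)^\perp$. The difference $F(Ou_++Ou_-)-F(Ou_+-Ou_-)$ is an odd, 2-Lipschitz function of $Ou_-$. It therefore has mean zero, and (F1) and (F2) apply. $\square$

The next lemma controls the part of $|y|$ that returns to the band of $y$.

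**Lemma 3.** *For fixed $a,b\in\mathbb R^m$, with probability at least $1-e^{-t}$,*
$$\big\|Q^\top(|Qa|-|Qb|)\big\|\le K\|a-b\|\sqrt{(m+t)/N}.$$

*Proof.* Let $\theta=\|a-b\|>0$ and $\xi=|Qa|-|Qb|$, and fix a unit $u\in\mathbb R^m$. Both $z=Qu$ and $z'=Q(a-b)/\theta$ are uniform on the sphere, and
$$|z_i\xi_i|\le\theta(z_i^2+z_i'^2)/2.$$
Multiplying the rows of $Q$ by independent random signs $\sigma_i$ preserves its law and leaves $\xi$ unchanged. Hence, for real $\lambda$,
$$\mathbb Ee^{\lambda\langle z,\xi\rangle}=\mathbb E\prod_i\cosh(\lambda z_i\xi_i)\le\mathbb Ee^{\lambda\theta\sum_i\sigma_i(z_i^2+z_i'^2)/2}\le\mathbb Ee^{\lambda\theta\sum_i\sigma_iz_i^2},$$
where the last step is convexity.

For fixed signs, $\sum_i\sigma_iz_i^2$ is 2-Lipschitz on the sphere and has mean $\sum_i\sigma_i/N$. By (F1), the last expectation is at most
$$e^{K\lambda^2\theta^2/N}\cosh(\lambda\theta/N)^N\le e^{K'\lambda^2\theta^2/N}.$$
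Now apply (F2). $\square$

**Lemma 4.** *Let $F:\mathbb R^N\to\mathbb R^r$ be a fixed 1-Lipschitz map, with $r\le n$, $m\le N/2$ and $N\ge6$. Then $a\mapsto F(Qa)$ and $a\mapsto F(V^\top|Qa|)$ are regular.*

*Proof.* The first claim follows from Lemma 2. For the second, reorder the columns and write $V=[Q,\ Q_\perp O]$. Here $Q_\perp$ is an orthonormal complement chosen as a measurable function of $Q$, and $O$ is an independent Haar matrix of size $N-m$. For unit $a$,
$$V^\top|Qa|=(\alpha_a,O^\top\beta_a),\qquad\alpha_a=Q^\top|Qa|,\qquad\beta_a=Q_\perp^\top|Qa|,$$
and $\|\alpha_a\|^2+\|\beta_a\|^2=1$.

Fix unit $a,b$. Let $\theta=\|a-b\|$ and $\rho=K\sqrt{(m+t)/N}$, with the constant of Lemma 3. If $\rho>1/2$, the required bound holds because the map is 1-Lipschitz in $a$.

Otherwise, apply Lemma 3 to $(a,0)$ and to $(a,b)$. With probability at least $1-2e^{-t}$, we have $\|\alpha_a\|\le1/2$ and $\|\alpha_a-\alpha_b\|\le\rho\theta$. On this event,
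$$\big|\|\beta_a\|-\|\beta_b\|\big|=\frac{\big|\|\alpha_a\|^2-\|\alpha_b\|^2\big|}{\|\beta_a\|+\|\beta_b\|}\le2\rho\theta.$$
Put $\tilde\beta=\beta_a\|\beta_b\|/\|\beta_a\|$. Then $\|\tilde\beta-\beta_a\|\le2\rho\theta$, and since $\|\beta_a-\beta_b\|\le\theta$, also $\|\tilde\beta-\beta_b\|\le2\theta$. The increment of the map is at most
$$3\rho\theta+\|F(\alpha_b,O^\top\tilde\beta)-F(\alpha_b,O^\top\beta_b)\|.$$
The vectors $\tilde\beta$ and $\beta_b$ have equal norms and depend only on $Q$. Conditionally on $Q$, Lemma 2 bounds the last term by $K\theta\sqrt{(n+t)/N}$ with probability at least $1-e^{-t}$. $\square$

## Appendix: Proofs

### Proof of Proposition 1

We take $\varepsilon_0$ sufficiently small. Then $N$, $n$ and $m\ge N/J\ge\varepsilon^{-2}$ are all large, and $m/N$ is small. Fix a band with basis $Q$.

**Property 2.** By Assumption 1, the map $F(z)=(\|D_iz\|)_{i\in[J]}$ is 1-Lipschitz, and $\mathcal E(u)=F(V^\top u)$. Lemmas 4 and 1 give the property.

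**Property 1.** The same lemmas, applied to $A_1|Qa|$ and $A_2V^\top|Qa|$, control the last two terms of $d$.

For the first term, let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $\nu(t),\nu'(t)$ be the fractions of their squared entries that exceed $t$. Using $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$,
$$\frac1N\mathbb E\big\||g|^\downarrow-|g'|^\downarrow\big\|^2\le\int_0^\infty\mathbb E|\nu(t)-\nu'(t)|\,dt\le\int_0^\infty\sqrt{\frac{2\,\mathbb P(g_1^2>t)}N}\,dt\le\frac K{\sqrt N}.$$
Moreover, $z=g/\|g\|$ is uniform on the sphere and $\mathbb E\|z-g/\sqrt N\|^2\le2/N$. Hence there is a deterministic vector $\gamma$ such that the 1-Lipschitz function $F(y)=\||y|^\downarrow-\gamma\|$ satisfies
$$\mathbb EF(z)\le KN^{-1/4}\le K\varepsilon.$$
By (F1), $F(Qa)\le K\varepsilon$ at one fixed unit $a$, with probability at least $1-e^{-3n}$. Lemmas 4 and 1 extend this to all unit $a$. The triangle inequality gives the property.

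**Property 3.** The band has the same law as the range of the matrix $G$ in (F3). With probability at least $1-e^{-3n}$, the singular values of $G$ lie in $[1/2,2]$. Write $t_\pm=\max\{\pm t,0\}$ and define
$$\psi(y,y')=\Big(\sum_i\min\{(y_i)_+,(y'_i)_-\}^2\Big)^{1/2}.$$
This function is 1-Lipschitz in each argument, and
$$\|y-y'\|^2-\big\||y|-|y'|\big\|^2=4\sum_i(y_iy'_i)_-\ge4\psi(y,y')^2.\tag{6}$$

Fix unit $a,b\in\mathbb R^m$ at distance $\tau>0$ and angle $\phi\in[\tau,\pi]$. For a standard Gaussian $g\in\mathbb R^m$, polar coordinates in a plane containing $a$ and $b$ give
$$\langle g,a\rangle=r\sin\chi,\qquad\langle g,b\rangle=-r\sin(\phi-\chi).$$
The event $\{r\ge1,\ \phi/3\le\chi\le2\phi/3\}$ has probability $e^{-1/2}\phi/(6\pi)\ge\tau/32$. On it, $\langle g,a\rangle\ge\tau/8$ and $\langle g,b\rangle\le-\tau/8$. By Chernoff's inequality, with probability at least $1-e^{-N\tau/256}$, at least $N\tau/64$ rows of $\sqrt N\,G$ fall in this event. In that case,
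$$\psi(Ga,Gb)\ge\tau^{3/2}/64.$$

Apply this to all pairs at distance at least $\varepsilon/2$ in an $\eta$-net, with $\eta=\varepsilon^{3/2}/2000$. Since $m\le N\varepsilon^2$ and $\varepsilon\le\varepsilon_0$, the failure probability is at most
$$(3/\eta)^{2m}e^{-N\varepsilon/512}\le e^{-3n}.$$
Any unit $a,b$ at distance $\tau\ge\varepsilon$ have nearest net points at distance at least $\tau/2$. Therefore
$$\psi(Ga,Gb)\ge(\tau/2)^{3/2}/64-4\eta\ge\tau^{3/2}/300.$$

Finally, write unit vectors of the band as $y=Ga/\|Ga\|$ and $y'=Gb/\|Gb\|$, with unit $a,b$. Then $\theta\le8\tau$ and $\psi(y,y')\ge\psi(Ga,Gb)/2$. For $\theta\ge8\varepsilon$, inequality (6) gives the property.

We have excluded seven events per band, each of probability at most $e^{-3n}$. The total is at most $7Je^{-3n}\le e^{-n}$. $\square$

### Proof of Proposition 2

Let $r_q=\|y_q\|$, $r'_q=\|y'_q\|$ and $\omega_q=r_qr'_q$. When $\omega_q>0$, put
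$$u_q=y_q/r_q,\qquad u'_q=y'_q/r'_q,\qquad\theta_q=\|u_q-u'_q\|.$$
These two unit vectors lie in a common band. Terms with $\omega_q=0$ are omitted from sums weighted by $\omega_q$.

All sums below run over $q\in[J]^s$. By Assumption 1, $\sum r_q^2=\sum r_q'^2=1$, so $\sum\omega_q\le1$. Split the squared distance $\sum\|y_q-y'_q\|^2$ into a radial and an angular part:
$$a_s=\sum(r_q-r'_q)^2=2-2\sum\omega_q,\qquad b_s=\sum\omega_q\theta_q^2.$$
Initially, $a_0=0$ and $b_0\le4$.

**Radial part.** We have $\sum_i\omega_{qi}=\omega_q\langle\mathcal E(|u_q|),\mathcal E(|u'_q|)\rangle$, and both vectors in this inner product have norm one. Property 2 and Hölder's inequality give
$$0\le a_{s+1}-a_s=\sum\omega_q\|\mathcal E(|u_q|)-\mathcal E(|u'_q|)\|^2\le K_0^2\varepsilon^2b_s^{3/4}.\tag{7}$$

**Angular part.** Since the filterbank preserves distances,
$$a_{s+1}+b_{s+1}=\sum\big\||y_q|-|y'_q|\big\|^2=a_s+\sum\omega_q\big\||u_q|-|u'_q|\big\|^2\le a_s+b_s.\tag{8}$$
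Thus $a_s+b_s$ is non-increasing, and by (7) so is $b_s$.

Property 3 implies, for every value of $\theta_q$,
$$\big\||u_q|-|u'_q|\big\|^2\le\theta_q^2-c_0\theta_q^3+c_0K_0^3\varepsilon^3.$$
Hölder's inequality gives $\sum\omega_q\theta_q^3\ge b_s^{3/2}$. Substituting in (8) and using $a_{s+1}\ge a_s$,
$$b_{s+1}\le b_s-c_0b_s^{3/2}+c_0K_0^3\varepsilon^3.$$
As long as $b_s\ge2K_0^2\varepsilon^2$, this yields $b_{s+1}\le b_s(1-c_0b_s^{1/2}/2)$, and hence $b_{s+1}^{-1/2}\ge b_s^{-1/2}+c_0/4$. By monotonicity, for every $s$,
$$b_s\le\max\Big\{2K_0^2\varepsilon^2,\ \frac{16}{c_0^2(s+1)^2}\Big\}.\tag{9}$$

**Combining the parts.** Let $s_0=\lceil1/\varepsilon\rceil$. For $s\le s_0$, inequality (9) gives $b_s\le K(s+1)^{-2}$. Summing (7) then gives
$$a_s\le K\varepsilon^2\sum_{i\ge1}i^{-3/2}\le K\varepsilon^2.$$
For $s>s_0$, we have $a_s\le a_{s_0}+b_{s_0}\le K\varepsilon^2$ by (8) and (9). So $a_s\le K\varepsilon^2$ at every depth, and (2) follows from (8) and (9).

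For unit $u,u'$ and $r,r'\ge0$, the triangle inequality and homogeneity give
$$d(ru,r'u')\le|r-r'|+r\,d(u,u').\tag{10}$$
With Property 1, this yields $d(|y_q|,|y'_q|)\le|r_q-r'_q|+K_0\varepsilon r_q$, which also holds when $\omega_q=0$. The left side of (1) is therefore at most $\sqrt{a_s}+K_0\varepsilon$. $\square$

### Proof of Theorem 1

If $\varepsilon\le\varepsilon_0$, Propositions 1 and 2 give (1) and (2) with the stated probability. If $\varepsilon>\varepsilon_0$, both hold with $K=2/\varepsilon_0$, because their left sides are at most $2$.

Write $H_jx=\mathcal E_j(x)y^j$ and $H_jx'=\mathcal E_j(x')y'^j$ with unit $y^j,y'^j\in\mathcal B_j$. For $q\in[J]^{\ell-1}$, we have $x_{jq}=\mathcal E_j(x)|y^j_q|$, and similarly for $x'$. As in (10),
$$d(x_{jq},x'_{jq})\le|\mathcal E_j(x)-\mathcal E_j(x')|\,\|y'^j_q\|+\mathcal E_j(x)\,d(|y^j_q|,|y'^j_q|).$$
Take the Euclidean norm over $(j,q)$. Admissibility, (1) and $\|\mathcal E(x)\|=\|x\|$ give (3). Replacing $d$ by the Euclidean distance and using (2) gives (4).

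For (5), fix a unit vector $z^j$ in each band. Let column $j$ of $M_\ell$ equal $U_{jq}(|z^j_q|)$ at each node $jq$, and zero at all other nodes. Homogeneity gives $U_p(0)=0$, so $\|U_p(u)\|\le\|u\|$. The columns thus have disjoint supports and norms at most one, which gives $\|M_\ell\|\le1$. Applying (1) to the pairs $(y^j,z^j)$ gives (5). $\square$

### Proofs of the Corollaries

**Corollary 1.** The first claim is (3). Without the absolute value, node $(j_1,\dots,j_\ell)$ of $v$ has norm $\prod_i\mathcal E_{j_i}(v)$. The two aggregated layers are therefore unit vectors with inner product $\langle\mathcal E(v),\mathcal E(v')\rangle^\ell=(1-\zeta^2/2)^\ell$. $\square$

**Corollary 2.** The Gaussian Poincaré inequality gives $\operatorname{Var}\|H_jx\|\le\|H_j\mathbf C^{1/2}\|^2\le w_1$. With an independent copy $x'$ of $x$, inequality (3) yields
$$\operatorname{Var}\Phi^U_\ell(x)=\tfrac12\mathbb E\|\Phi^U_\ell(x)-\Phi^U_\ell(x')\|^2\le2Jw_1+K\varepsilon^2\operatorname{tr}\mathbf C\le Knw_1.$$
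The same identity gives $\operatorname{Var}f(\Phi_\ell^U(x))\le K\Lambda^2nw_1$. Since $\operatorname{Var}|V^\top x|=(1-2/\pi)\operatorname{tr}\mathbf C$, the triangle inequality for standard deviations completes the proof. $\square$

**Corollary 3.** Each perturbed layer is non-expansive and adds an error of at most $\Delta\|x\|$. Hence $\|\tilde\Phi_\ell(x)-\Phi_\ell(x)\|\le\ell\Delta$ for $\|x\|\le1$.

Let $s=\lceil\Delta^{-1/2}\rceil$. For $\ell\le s$, use (3), with an additional error of $2s\Delta\le4\sqrt\Delta$. For $\ell>s$, non-expansiveness and (4) bound the distance by
$$\|\tilde\Phi_s(x)-\tilde\Phi_s(x')\|\le\|\mathcal E(x)-\mathcal E(x')\|+K(\varepsilon+1/s)+2s\Delta.\qquad\square$$

### Proof of Theorem 2

Relabel the eigenvectors so that $v_1,v_2\in\mathcal B_1$. All signals below are unit vectors in $\mathcal B_1$, so their band energies agree. We treat separately the cases in which $k$, $m$ or $J$ is the largest of the three.

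Throughout, $g$ is a standard Gaussian vector and $z=g/\|g\|$. We use that $\mathbb Ef(z)=\mathbb Ef(g)/\mathbb E\|g\|^r$ when $f$ is positively homogeneous of degree $r$.

**Case 1: $k$ is largest.** Let $U=A_1$ select the first $k$ coordinates, and take $\ell=1$, $x=v_1$, $x'=v_2$. Each row of $V$ is uniform on the sphere, so
$$\mathbb E\big\|A_1(|v_1|-|v_2|)\big\|\ge\sqrt k\;\mathbb E\big||z_1|-|z_2|\big|\ge c\sqrt{k/N}.\tag{11}$$

**Case 2: $m$ is largest.** Here $m\ge\sqrt N$. Let $U$ be the maximum and $\ell=1$. With $\delta_1$ the first coordinate vector, take $x=H_1\delta_1/\|H_1\delta_1\|$ and $x'=v_1$. The first entry of $x$ is $\|H_1\delta_1\|$, whose mean is at least $c\sqrt{m/N}$. On the other hand, $\mathbb E\|v_1\|_\infty\le K\sqrt{(\log N)/N}$. The expected distance is therefore at least $c\sqrt{m/N}$ for large $N$.

**Case 3: $J$ is largest.** Here $J\ge\sqrt N$. Let $U$ be the norm, and take $\ell=2$, $x=v_1$, $x'=v_2$. Put $f=|v_1|+|v_2|$ and $h=|v_1|-|v_2|$, which are orthogonal. By Cauchy–Schwarz, the distance satisfies
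$$\|\mathcal E(|v_1|)-\mathcal E(|v_2|)\|\ge\frac12\sum_{i\ge2}\Big|\big\|H_i|v_1|\big\|^2-\big\|H_i|v_2|\big\|^2\Big|=\frac12\sum_{i\ge2}|\langle H_if,h\rangle|.\tag{12}$$

Condition on the basis $Q$ of $\mathcal B_1$. Let $f',h'$ be the projections of $f,h$ on $\mathcal B_1^\perp$, and let $h''$ be the component of $h'$ orthogonal to $f'$. For $i\ge2$, the matrix $H_i$ is a uniformly random projector of rank $m$ in $\mathcal B_1^\perp$, a space of dimension $M=N-m$. Its law is invariant under the reflection that reverses $h''$ and fixes $f'$. Hence
$$\mathbb E\big[|\langle H_if,h\rangle|\;\big|\;Q\big]\ge\mathbb E\big[|\langle H_if',h''\rangle|\;\big|\;Q\big]=\|f'\|\,\|h''\|\;\mathbb E|\langle Pz,z'\rangle|.$$
Here $P$ is a fixed projector of rank $m$ and $(z,z')$ is a uniformly random orthonormal pair in $\mathbb R^M$.

The component of $Pz$ orthogonal to $z$ has norm $\|Pz\|\,\|(I-P)z\|$. Averaging first over $z'$, and using $M-m\ge N/2$,
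$$\mathbb E|\langle Pz,z'\rangle|\ge\frac c{\sqrt M}\cdot\frac{\mathbb E\|Pg\|\;\mathbb E\|(I-P)g\|}M\ge\frac{c\sqrt m}N.$$

The product $\|f'\|\|h''\|$ is the area of the parallelogram spanned by $f'$ and $h'$. Since $f\perp h$ and both have norm at most $2$, this area is at least
$$\|f\|\|h\|-2\|H_1f\|-2\|H_1h\|.$$
We have $\|f\|\ge\sqrt2$, and $\mathbb E\|h\|\ge c$ by (11) with $k=N$. Lemma 3 with $b=0$ gives $\mathbb E\|H_1f\|+\mathbb E\|H_1h\|\le K\sqrt{m/N}\le KN^{-1/4}$. The expected area is thus at least $c$ for large $N$.

By (12), the expected distance is at least $c(J-1)\sqrt m/N\ge c\sqrt{J/N}$. $\square$

### Proof of Theorem 3

Let $\Pi$ be the cyclic shift on $\mathbb R^J$ and $O_t=\exp(t(\Pi-\Pi^\top))$. This matrix is orthogonal and circulant. Since $J\ge3$, its first column is $o_t=\delta_1+t(\delta_2-\delta_J)+O(t^2)$. Therefore
$$\kappa(t)=\langle o_t,|o_t|\rangle=1-2\|(o_t)_-\|^2=1-2t^2+O(t^3)\qquad(t\downarrow0).$$
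We can thus choose $t_1,\dots,t_m$ for which the numbers $\kappa(t_b)^2$ are distinct.

Take as eigenvectors the columns of the block-diagonal matrix with blocks $O_{t_1},\dots,O_{t_m}$. Denote column $j$ of block $b$ by $v_{bj}$, and assign it to band $j$. Define
$$T_b(j,i)=\langle v_{bi},|v_{bj}|\rangle^2.$$
Each $T_b$ is a stochastic matrix with constant diagonal $\kappa(t_b)^2$. For $b\ne b'$, corresponding rows of $T_b$ and $T_{b'}$ differ. Hence there is $\rho<1$ such that
$$\sum_i\sqrt{T_b(j,i)T_{b'}(j,i)}\le\rho\qquad\text{for all }j\text{ and }b\ne b'.$$

Put $\xi_{bj}=|\langle v_{bj},x\rangle|$, and define $\xi'_{bj}$ likewise from $x'$. The cascade acts separately on each block. For $p=(j_1,\dots,j_\ell)$, this gives
$$\|x_p\|^2=\sum_b\xi_{bj_1}^2\prod_{s<\ell}T_b(j_s,j_{s+1}).$$
Use Cauchy–Schwarz for a lower bound and subadditivity of the square root for an upper bound:
$$\sum_{b,j}\xi_{bj}\xi'_{bj}\le\sum_{p\in[J]^\ell}\|x_p\|\|x'_p\|\le\sum_{b,j}\xi_{bj}\xi'_{bj}+\rho^{\ell-1}\sum_j\sum_{b\ne b'}\xi_{bj}\xi'_{b'j}.$$
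The middle term therefore converges to $\langle|V^\top x|,|V^\top x'|\rangle$. Since $\|\Phi_\ell^U(x)\|=\|x\|$ and $\|\Phi_\ell^U(x')\|=\|x'\|$, the claim follows. $\square$
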